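# A short proof of the convergence results for estimating the density of a conditional expectation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Steckley et al. (2016) analyzed a standard and a bias-corrected kernel estimator of the density of a conditional expectation. They assumed conditionally normal sample means, a bounded conditional standard deviation, and a smooth joint density for the conditional mean and standard deviation. In the same setting, we derive all four of their convergence theorems from one Taylor expansion, in which kernel smoothing and observation error act as a single random shift. Their error expansions and rates are obtained with two fewer derivatives. If the highest derivative is uniformly square integrable, the same argument also covers the mean integrated squared error of both estimators.

**Keywords and phrases:** Kernel density estimation, nested simulation, bias-correction, measurement error.

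## 1. Introduction

This paper gives a short proof of the convergence results of Steckley, Henderson, Ruppert, Yang, Apley and Staum [9]. An example shows how the problem arises. A risk manager wants the density of a portfolio's value next month. She can simulate market scenarios, but she can value the portfolio in a scenario only by averaging simulated payoffs. Her data are therefore noisy draws from the density of interest, and the noise level depends on the scenario.

In general, let $Z_1,\dots,Z_n$ be unobserved i.i.d. copies of $Z$. Given $Z_i$, we observe $m$ independent draws from the conditional distribution of $X$, with average $\bar X_m(Z_i)$. The target is the density $f$ of $Y=\mathrm E(X|Z)$. For a kernel $K$ and bandwidth $h$, write $K_h(u)=K(u/h)/h$. The standard estimator is

$$\hat f(x;m,n,h)=\frac1n\sum_{i=1}^n K_h\big(x-\bar X_m(Z_i)\big),\tag{1}$$

and the bias-corrected estimator of [9] is

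$$\dot f(x;m,n,h)=2\hat f(x;m,n,h)-\hat f(x;m/2,n,\sqrt2\,h).\tag{2}$$

The main result of [9] is that, for an experiment budget $c\sim mn$, the correction improves the order of the mean squared error from $c^{-4/7}$ to $c^{-8/11}$. It assumes that the sample means are conditionally normal, that the conditional standard deviation $S$ is bounded, and that $(Y,S)$ has a smooth density.

The proof in [9] has several stages. It first constructs the density $f_m$ of $\bar X_m(Z_i)$ by differentiating a distribution function. It then splits the bias into $f_m-f$ and $\mathrm E\hat f-f_m$, and expands each part in a separate lemma. The second expansion concerns a target that changes with $m$. Finally, the integrated error requires an argument that the remainder can be integrated. (This account follows the main text of [9]; we have not consulted its supplement.)

We never form $f_m$. Given $S=s$, smoothing and observation error together shift $Y$ by one random amount $W_s$ that is independent of $Y$, and we expand once in $W_s$. This one expansion gives the bias and the variance, both pointwise and integrated. It also explains the correction: the second term of (2) has shift $\sqrt2\,W_s$.

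Our paper makes three contributions, all in the setting just described. First, it proves Theorems 1–4 of [9] from a single lemma, with no use of the lemmas of [9]. Second, it weakens their hypotheses. We need two and four derivatives where [9] needs four and six, and we need neither $\mathrm E(1/S)<\infty$ nor ultimate monotonicity of $f''$. Third, under a square-integrability condition, it justifies integrating the expansion for $\dot f$, a step assumed in [9, Section 3.2].

The ingredients are classical. It is well known that the mean of a kernel estimator is the density of an observation plus independent kernel noise. Combining Taylor's formula with Minkowski's inequality and continuity of translation is the textbook route to the integrated error for noiseless data [10]. Our step is to merge the two shifts so that this route applies directly. The estimators and the expansions themselves are from [9], which builds on [8]. Extrapolation in the bandwidth goes back to [7], and [1] studies density estimation with vanishing error variance.

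Related expansions appear in nested simulation and in econometrics. Gordy and Juneja [4] obtain the order $1/m$ bias of a distribution function by expanding a joint density in its first argument, as we do. Jochmans and Weidner [5] derive this bias in a heteroscedastic location-scale model and study jackknife corrections. Giorgi, Lemaire and Pagès [3, Proposition 5.1] expand $f_m$ to any order without normality, using cumulants and integration by parts. That result is one stage of the two-stage approach and does not involve a kernel. Okui and Yanagi [6] treat (1) for panel data by expanding the kernel itself. They require an infinitely differentiable kernel and $mh^2\to\infty$, whereas $mh^2$ stays bounded in the allocations that give the rates above.

In Section 2 we state the assumptions and derive the convergence results. Section 3 concludes. The Appendix proves the lemma and the corollary on rates.

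## 2. Convergence results

Throughout, $m$, $n$ and $h$ depend on $c$, with $m\to\infty$ and $h\to0$ as $c\to\infty$. The kernel $K$ is a bounded probability density. Put

$$\varepsilon=(h^2+1/m)^{1/2},\qquad R=\int K^2(u)\,\mathrm du,\qquad \kappa_j=\int u^jK(u)\,\mathrm du .$$

We suppress the arguments $m,n,h$ of the estimators. The mean squared error is $\operatorname{mse}(\hat f(x))=\mathrm E(\hat f(x)-f(x))^2$, and $\operatorname{mise}(\hat f)$ is its integral over $x$. The norm of $L^2(\mathbb R)$ is $\|\cdot\|_2$.

### 2.1. The standard estimator

Let $\mu(Z)=\mathrm E(X|Z)=Y$ and $\sigma^2(Z)=\operatorname{var}(X|Z)=S^2$, with $S\ge0$. As in [9], we always assume the following.

**A1.** For each $m$, conditional on $Z_1,\dots,Z_n$, the means $\bar X_m(Z_i)$ are independent and normal, with means $\mu(Z_i)$ and variances $\sigma^2(Z_i)/m$.

The smoothness assumptions are indexed by an integer $k\ge0$. A superscript $(j)$ denotes $j$ derivatives in the first argument.

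**B($k$).** For some $b<\infty$, the pair $(Y,S)$ has a density $\alpha$ on $\mathbb R\times[0,b]$. Each $\alpha(\cdot,s)$ is $k$ times continuously differentiable, and $\alpha^{(0)},\dots,\alpha^{(k)}$ are bounded on $\mathbb R\times[0,b]$.

**C($k$).** B($k$) holds and $\sup_s\|\alpha^{(k)}(\cdot,s)\|_2<\infty$.

Under B($k$) we take the continuous version of $f$. Differentiation under the integral gives $f^{(j)}(x)=\int_0^b\alpha^{(j)}(x,s)\,\mathrm ds$ for $j\le k$.

These conditions follow from those of [9]. There, Assumptions A2 and A6($k$) say that $S$ is bounded and that $\alpha(y,s)=g(s|y)f(y)$, where both factors have bounded continuous $y$-derivatives up to order $k$. If $B_g$ bounds those of $g$, Leibniz's rule gives

$$|\alpha^{(j)}(y,s)|\le 2^jB_g\sum_{i=0}^j|f^{(i)}(y)|,\qquad j\le k,$$

so B($k$) holds. Theorem 3 of [9] also assumes that the derivatives of $f$ are integrable. Bounded integrable functions are square integrable, so its hypotheses imply C(2) and C(4). The integrals over $s\in\mathbb R$ in [9] equal ours over $[0,b]$, because for almost every other $s$ the continuous function $\alpha(\cdot,s)$ is zero.

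We now compute the mean of a kernel average. By A1, the $\bar X_m(Z_i)$ are i.i.d. with the distribution of $Y+SN/\sqrt m$, where $N$ is standard normal and independent of $(Y,S)$. Let $L$ be any probability density, let $V$ have density $L$ and be independent of $N$, and define the shift

$$W_s=hV+sN/\sqrt m .$$

Tonelli's theorem and the substitution $y=x-hv-sN/\sqrt m$ give

$$\begin{aligned}M_L(x):=\mathrm E\,L_h\big(x-\bar X_m(Z_1)\big)&=\int_0^b\mathrm E\int L_h\Big(x-y-\frac{sN}{\sqrt m}\Big)\alpha(y,s)\,\mathrm dy\,\mathrm ds\\&=\int_0^b\mathrm E\,\alpha(x-W_s,s)\,\mathrm ds .\end{aligned}\tag{3}$$

In particular $\mathrm E\hat f=M_K$, and every $M_L$ is a probability density bounded by $b\sup\alpha$. The Taylor terms of (3) are

$$D_j(x)=\frac1{j!}\int_0^b\mathrm E\big[(-W_s)^j\big]\,\alpha^{(j)}(x,s)\,\mathrm ds,\qquad\text{with }D_0=f.\tag{4}$$

**Lemma 1.** *Assume A1 and B($k$), and suppose $\mathrm E|V|^k<\infty$. Then at each $x$,*

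$$M_L-(D_0+\dots+D_k)=o(\varepsilon^k)\qquad\text{and}\qquad D_k=O(\varepsilon^k).$$

*Under C($k$), both estimates also hold in $L^2$ norm.*

The proof is in the Appendix. The case $k=0$ already determines the variance. With $L=K^2/R$ we have $K_h^2=(R/h)L_h$, so

$$nh\operatorname{var}\hat f(x)=R\,M_L(x)-h\,M_K(x)^2 .$$

Here $M_L(x)\to f(x)$, $M_K$ is uniformly bounded, and both integrate to one. Hence, under B(0),

$$nh\operatorname{var}\hat f(x)\to Rf(x)\qquad\text{and}\qquad nh\int\operatorname{var}\hat f(x)\,\mathrm dx\to R .\tag{5}$$

From now on $D_j$ is formed with $L=K$. If $K$ is symmetric, so is $W_s$, and the odd terms vanish. Since $\mathrm EW_s^2=h^2\kappa_2+s^2/m$,

$$D_2(x)=h^2\,\frac{\kappa_2}2f''(x)+\frac1{2m}\int_0^bs^2\alpha^{(2)}(x,s)\,\mathrm ds .\tag{6}$$

We number the theorems as in [9].

**Theorem 1.** *Assume A1 and B(0), and let $nh\to\infty$. Then $\operatorname{mse}(\hat f(x))\to0$ for every $x$.*

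**Theorem 2.** *Assume A1 and B(2), and let $K$ be symmetric with $\kappa_2<\infty$. Then for every $x$,*

$$\operatorname{mse}(\hat f(x))=D_2(x)^2+\frac{Rf(x)}{nh}+o\Big(\big(h^2+\tfrac1m\big)^2+\frac1{nh}\Big).$$

**Theorem 3.** *Assume A1 and C(2), and let $K$ be symmetric with $\kappa_2<\infty$. Then*

$$\operatorname{mise}(\hat f)=\int D_2(x)^2\,\mathrm dx+\frac R{nh}+o\Big(\big(h^2+\tfrac1m\big)^2+\frac1{nh}\Big).$$

*Proof of Theorems 1–3.* Each error is a squared bias plus a variance, and (5) gives the variances. Lemma 1 with $k=0$ shows that the bias tends to zero, which proves Theorem 1. With $k=2$ it shows that the bias is $D_2+o(\varepsilon^2)$, with $D_2=O(\varepsilon^2)$. This holds pointwise under B(2) and in $L^2$ under C(2). Squaring proves Theorems 2 and 3. ∎

### 2.2. The bias-corrected estimator

Let $m$ be even. The second term of (2) may be computed from half of each existing sample or from new data, since we use nothing about the joint distribution of the two terms.

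Assume B(4), and let $K$ be symmetric with $\kappa_4<\infty$. Replacing $(m,h)$ by $(m/2,\sqrt2\,h)$ multiplies $W_s$ and $\varepsilon$ by $\sqrt2$. By (4), it multiplies $D_2$ by 2 and $D_4$ by 4. Lemma 1 with $k=4$ therefore gives

$$\mathrm E\dot f=2(f+D_2+D_4)-(f+2D_2+4D_4)+o(\varepsilon^4)=f-2D_4+o(\varepsilon^4).$$

This holds pointwise, and in $L^2$ under C(4). The term $D_4$ is read off from

$$\mathrm EW_s^4=h^4\kappa_4+6h^2\kappa_2s^2/m+3s^4/m^2 .$$

By (5), the standard deviations of the two terms of (2), multiplied by $\sqrt{nh}$, tend to $2\sqrt{Rf(x)}$ and $2^{-1/4}\sqrt{Rf(x)}$. The standard deviation of $\dot f(x)$ lies between the difference and the sum of those of its two terms, by the triangle inequality in $L^2(\mathrm P)$. The triangle inequality in $L^2(\mathrm P\times\mathrm dx)$ bounds the integrated variance in the same way. We have proved the following theorem.

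**Theorem 4.** *Assume A1 and B(4), and let $K$ be symmetric with $\kappa_4<\infty$. Then for every $x$,*

$$\begin{aligned}\mathrm E\dot f(x)-f(x)={}&-\frac{h^4}{12}\kappa_4f^{(4)}(x)-\frac{h^2}{2m}\kappa_2\int_0^bs^2\alpha^{(4)}(x,s)\,\mathrm ds\\&-\frac1{4m^2}\int_0^bs^4\alpha^{(4)}(x,s)\,\mathrm ds+o\Big(\big(h^2+\tfrac1m\big)^2\Big)\end{aligned}\tag{7}$$

*and*

$$(2-2^{-1/4})^2Rf(x)+o(1)\le nh\operatorname{var}\dot f(x)\le(2+2^{-1/4})^2Rf(x)+o(1).\tag{8}$$

*Under C(4), the remainder estimate in (7) also holds in $L^2$, and (8) holds for $\int\operatorname{var}\dot f(x)\,\mathrm dx$ with $f(x)$ replaced by 1.*

Equation (7) is Theorem 4 of [9], and (8) gives the variance bounds (22) and (23) there.

### 2.3. Rates of convergence

Balancing bias against variance gives the rates in the budget.

**Corollary 1.** *Let $mn/c\to1$. Take $k=2$ for $\hat f$ and $k=4$ for $\dot f$. Assume A1 and B($k$), and let $K$ be symmetric with $\kappa_k<\infty$. Put $r=c^{-2k/(2k+3)}$, so that $r=c^{-4/7}$ for $\hat f$ and $r=c^{-8/11}$ for $\dot f$.*

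1. *If $m\asymp c^{2/(2k+3)}$ and $h\asymp c^{-1/(2k+3)}$, the mse is $O(r)$ at every $x$. Under C($k$), the mise is also $O(r)$.*
2. *Under C($k$), every choice with $m\to\infty$ and $h\to0$ has $\liminf\operatorname{mise}/r>0$. Under B($k$) alone, the same holds for the mse at $x$, provided that $f(x)>0$ and that $D_k(x)$, as a polynomial in $(h,m^{-1/2})$, has no real zero except the origin.*

The proof is in the Appendix. The pointwise lower bound needs some proviso of this kind, because the leading bias can vanish. For example, $D_2(x)=0$ if $Y$ and $S$ are independent and $f''(x)=0$.

## 3. Conclusions

Treating smoothing and observation error as one shift reduces the convergence theory of [9] to the identity (3) and one application of Taylor's formula. Like [9], we rely on conditional normality and on a joint density for $(Y,S)$. The argument therefore does not cover the case in which $S$ is a function of $Y$, which is studied in [8].

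## Appendix: Proofs

We use two standard facts [2, Theorem 6.19 and Proposition 8.5]. The first is Minkowski's inequality: $\|\int F(\cdot,t)\,\nu(\mathrm dt)\|_2\le\int\|F(\cdot,t)\|_2\,\nu(\mathrm dt)$ for measurable $F$ and a finite measure $\nu$. The second is continuity of translation: $\|u(\cdot-t)-u\|_2\to0$ as $t\to0$, for every $u\in L^2$.

To treat the pointwise and integrated statements together, let $\|u\|$ mean $|u(x)|$ at a fixed $x$ for the former, and $\|u\|_2$ for the latter.

*Proof of Lemma 1.* In both cases,

$$\omega(t,s)=\big\|\alpha^{(k)}(\cdot-t,s)-\alpha^{(k)}(\cdot,s)\big\|$$

is bounded, and for each $s$ it tends to zero as $t\to0$. Let $\Theta$ be independent of $(V,N)$ with density $k(1-\theta)^{k-1}$ on $[0,1]$, taking $\Theta=1$ if $k=0$. For $u\in C^k$, Taylor's formula with integral remainder reads

$$u(x-w)-\sum_{j=0}^k\frac{(-w)^j}{j!}u^{(j)}(x)=\frac{(-w)^k}{k!}\,\mathrm E\big[u^{(k)}(x-\Theta w)-u^{(k)}(x)\big].$$

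Apply this in (3) with $u=\alpha(\cdot,s)$ and $w=W_s$. We have $|W_s|\le\varepsilon T$, where $T=|V|+b|N|$ satisfies $\mathrm ET^k<\infty$. Moving the norm inside the integrals gives

$$\Big\|M_L-\sum_{j=0}^kD_j\Big\|\le\varepsilon^k\int_0^b\mathrm E\big[T^k\,\omega(\Theta W_s,s)\big]\,\mathrm ds .$$

Since $\Theta W_s\to0$ and $\omega$ is bounded, the integral tends to zero by dominated convergence. In the same way, (4) gives $\|D_k\|\le\varepsilon^k\,b\,\mathrm E(T^k)\sup_s\|\alpha^{(k)}(\cdot,s)\|$. ∎

*Proof of Corollary 1.* By Theorems 2–4 and the bound $\|D_k\|=O(\varepsilon^k)$, each error is $O(\varepsilon^{2k}+1/(nh))$. The choice in part 1 makes both terms of order $r$.

For part 2, put $\tau=m^{-1/2}$ and regard $D_k$ as a homogeneous polynomial of degree $k$ in real variables $(h,\tau)$. We claim that $\|D_k\|>0$ when $(h,\tau)\ne(0,0)$. In the pointwise case this is the hypothesis. In the $L^2$ case, $k!\,D_k$ is the continuous $k$th derivative of

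$$q(x)=\int_0^b\mathrm E\big[(hV+\tau sN)^k\big]\,\alpha(x,s)\,\mathrm ds .$$

The function $q$ is nonnegative, and its integral $\mathrm E(hV+\tau SN)^k$ is finite and positive. So $q$ is not a polynomial, which proves the claim.

Compactness of the unit circle now gives $\|D_k\|\ge a\varepsilon^k$ for some $a>0$. By Theorems 2–4, the error is eventually at least a positive multiple of $\varepsilon^{2k}+1/(nh)$. Since $h\le\varepsilon$ and $1/m\le\varepsilon^2$, we have $nh\le mn\,\varepsilon^3\sim c\,\varepsilon^3$. Finally, $\varepsilon^{2k}\ge r$ if $\varepsilon\ge c^{-1/(2k+3)}$, and $1/(c\varepsilon^3)\ge r$ otherwise. ∎
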